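# How Long Is SGD Equivalent to AdaGradG? Sharp Horizons for Learning with Normalization Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalization layers make the loss invariant to the radius of groups of parameters. Roburin et al. showed that, once the radius dynamics is expanded at order 2, SGD on such a loss coincides with AdaGradG, an adaptive scheme on the unit hypersphere. This paper determines how long the two unexpanded schemes stay together, for full-batch training near a nondegenerate minimum in any dimension. Let $\eta$ be the learning rate and $\lambda$ the weight decay. According to the sign of an explicit coefficient $\chi$ of the loss, and apart from one exceptional value, the loss curves agree forever, for $\Theta((\eta\lambda)^{-5/4})$ steps, or for $(\log\frac1{\eta\lambda}+O(1))/(4\chi\eta\lambda)$ steps. In the last case, an expansion of any higher finite order extends the agreement by a factor smaller than three, unless $\chi$ is an even integer. Finally, we construct a loss on which all steps are as small as desired, yet AdaGradG stays near the minimum while SGD ends at the maximum.

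## 1. Introduction

A filter followed by a normalization layer can be rescaled without changing the network. Its radius still matters for training, because it sets the learning rate on the unit hypersphere. Gradients increase the radius and weight decay decreases it, so plain SGD behaves as an adaptive method [2, 3].

Roburin et al. [1, Theorem 4] identified this method. At order 2, SGD is equivalent to AdaGradG, which divides the gradient by the root of a discounted sum of past squared gradient norms. Related correspondences with RMSProp appear in [4, 5]. The support given in [1] is that the neglected term is small at each step and that measured trajectories remain aligned. This leaves two questions open. How long does the equivalence last, and how much can be gained by expanding further?

We answer both at the edge of stability, the regime into which weight decay drives full-batch training near a minimum [5]. The loss oscillates there. The neglected term slightly changes the damping of the oscillation, hence its amplitude, hence its period. The resulting lag ends the equivalence while the steps are still vanishingly small.

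**Section 2** writes SGD, AdaGradG and their higher-order analogues as one scheme and defines the horizon of equivalence. **Section 3** computes this horizon. **Section 4** shows that the two schemes can end at different losses. **Section 5** discusses earlier work. Complete proofs are in the appendices.

We contribute:

- matching upper and lower bounds on the number of steps during which AdaGradG follows SGD;
- a limit on what higher-order versions of the equivalence can achieve;
- an example in which uniformly small steps do not prevent the largest possible difference in final loss.

## 2. Schemes on the hypersphere and horizon of equivalence

In this section, we isolate the one function in which the schemes differ, and we specify how their trajectories are compared.

### 2.1. Radial invariance and generic scheme

Let $\mathcal L:\mathbb R^{n+1}\setminus\{0\}\to\mathbb R$ be invariant under positive scalings. Its gradient is tangential and homogeneous of degree $-1$. We write $\mathbf x_k=r_k\mathbf u_k$ with $\|\mathbf u_k\|=1$. Following [1], we call SGD the update
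$$\mathbf x_{k+1}=(1-\eta\lambda)\mathbf x_k-\eta\nabla\mathcal L(\mathbf x_k).$$
The batch is the full dataset throughout. The small parameter is
$$\delta=-2\log(1-\eta\lambda)=2\eta\lambda+O((\eta\lambda)^2).$$

Given a smooth function $\psi$, consider the scheme with effective learning rate $h_k$:
$$\mathbf u_{k+1}=\frac{\mathbf u_k-h_k\nabla\mathcal L(\mathbf u_k)}{\sqrt{1+W_k}},\qquad \log h_{k+1}=\log h_k+\delta-\psi(W_k),\qquad W_k=h_k^2\|\nabla\mathcal L(\mathbf u_k)\|^2. \tag{1}$$
Here $W_k$ is the squared tangent of the step angle.

With the hyperparameters of [1, Theorem 4], AdaGradG makes the same update of $\mathbf u_k$ with
$$h_k=(2\beta v_k)^{-1/2},\qquad v_{k+1}=\beta v_k+\|\nabla\mathcal L(\mathbf u_k)\|^2,\qquad\beta=(1-\eta\lambda)^4,$$
and $v_0$ is chosen so that $h_0$ is that of SGD.

**Lemma 1 (Exact form of the two schemes).** *SGD is scheme (1) with $\psi(W)=\log(1+W)$. AdaGradG is scheme (1) with $\psi(W)=\frac12\log(1+2W)$.*

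*Proof.* For SGD, $h_k=\eta/((1-\eta\lambda)r_k^2)$ and $r_{k+1}^2=(1-\eta\lambda)^2r_k^2(1+W_k)$. For AdaGradG, $h_{k+1}^{-2}=\beta h_k^{-2}(1+2W_k)$ and $\beta=e^{-2\delta}$. ∎

### 2.2. Approximations of higher order

We call scheme (1) an *approximation of order $\ell\ge2$* if
$$\psi(W)=\log(1+W)-\gamma W^\ell+O(W^{\ell+1}),\qquad\gamma\ne0. \tag{2}$$
AdaGradG has $\ell=2$ and $\gamma=\frac12$. Keeping more terms of the radius dynamics increases $\ell$. A tilde marks the quantities of the approximation.

### 2.3. Horizon of equivalence

Let $\mathbf u^*$ be a local minimum on the hypersphere, and set $f(x)=\mathcal L(\mathbf u^*+x)$ for $x\perp\mathbf u^*$. We make two hypotheses.

**(H1)** The function $f$ is $C^\infty$ near $0$, and its Hessian at $0$ has eigenvalues $\mu_1>\mu_2\ge\dots\ge\mu_n>0$. Coordinates refer to an orthonormal eigenbasis $(e_i)$.

**(H2)** Both schemes start from $\mathbf u_0\propto\mathbf u^*+\sqrt\delta\,\hat x$ and $h_0=(2/\mu_1)e^{\sqrt\delta\,\hat s}$. Here $(\hat x,\hat s)$ is fixed, $\hat x_1\ne0$ and $(4\hat x_1^2,\hat s)\ne(1,0)$.

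The scale $\sqrt\delta$ is the one at which the edge of stability is entered in [5]. The two exclusions remove a set of measure zero. They ensure that
$$E_0=2\hat s^2+4\hat x_1^2-1-\log(4\hat x_1^2)$$
is finite and positive. Let $\Lambda$ be the distance between the two real solutions of $e^b-1-b=E_0$. It is the initial range of oscillation of the logarithm of the excess loss.

Any two points near $\mathbf u^*$ have cosine similarity close to one. We therefore compare loss curves on a logarithmic scale. For a tolerance $\kappa>0$, the *gap* and the *horizon* are
$$G_k=\left|\log\frac{\mathcal L(\tilde{\mathbf u}_k)-\mathcal L(\mathbf u^*)}{\mathcal L(\mathbf u_k)-\mathcal L(\mathbf u^*)}\right|,\qquad K_\kappa=\inf\{k:G_k>\kappa\}.$$

We write $A\asymp B$ when $A/B$ lies between two positive constants. Constants may depend on $\mathcal L,\psi,\hat x,\hat s,\kappa$, but never on $\delta$.

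## 3. The equivalence has a sharp horizon

In this section, we show that the horizon is governed by the single number
$$\chi=2+\frac{f_{1111}}{6\mu_1}-\frac1{2\mu_1}\sum_{i=1}^n\frac{f_{11i}^2}{\mu_i}, \tag{3}$$
where subscripts denote partial derivatives at $0$.

### 3.1. Three regimes

**Theorem 2 (Horizon of equivalence).** *Assume (H1) and (H2), and compare SGD with an approximation of order $\ell$. The following hold as $\delta\to0$.*

*(a) If $\chi<0$, then $\sup_{k\ge0}G_k=O(\sqrt\delta)$. In particular, $K_\kappa=\infty$.*

*(b) If $\chi=0$, $\ell=2$ and $\kappa<\Lambda$, then $K_\kappa\asymp\delta^{-5/4}$.*

*(c) If $\chi>0$ and $\chi\ne2\ell$, then*
$$K_\kappa=\frac1{\chi\delta}\left[\left(\frac32-\frac3{2\ell-1}\right)\log\frac1\delta+O(1)\right]. \tag{4}$$
*If $\chi=2\ell$, the right-hand side is still a lower bound on $K_\kappa$.*

*Up to the stated horizon, both schemes satisfy $W_k=O(\delta)$ in (a) and (b), and $W_k=O(\delta^{2/(2\ell-1)})$ in (c).*

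*Sketch of proof.* Both schemes reduce to planar oscillators whose amplitude $R$ starts at order $\sqrt\delta$. One turn lasts about $R/\delta$ steps, and the area enclosed by the orbit evolves as $e^{\chi\delta k}$. The error in (2) changes $\log R$ by about $R^{2\ell-1}$ per turn.

If $\chi<0$, the oscillation dies out before a visible lag builds up. If $\chi=0$ and $\ell=2$, the lag after $j$ turns is about $\delta^{3/2}j^2$ periods. If $\chi>0$, the gap is about $R^{2\ell-1}/\delta$, while $R^3\asymp\delta^{3/2}e^{\chi\delta k}$. The estimates must be uniform in $R/\sqrt\delta$, since the oscillation turns into a train of narrow spikes. The complete proof is in Appendices A–C.

Theorem 2 strengthens the equivalence and also limits it. In all three regimes, AdaGradG follows SGD for longer than any fixed multiple of its memory $1/(1-\beta)\asymp1/\delta$. In regimes (b) and (c), however, it stops doing so while the expansion variable $W_k$ still tends to zero uniformly. Checking that this variable is small therefore cannot certify the equivalence.

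Formula (4) also bounds the benefit of expanding further. For $\chi>0$ outside $\{4,2\ell\}$, the ratio of the horizon at order $\ell$ to that of AdaGradG tends to
$$3-\frac6{2\ell-1}<3.$$

### 3.2. Examples

All three regimes occur for one normalized neuron. Consider $\mathcal L(\mathbf u)=-\langle\mathbf u,\mathbf u^*\rangle^a/a$. Trajectories stay in the plane spanned by $\mathbf u_0$ and $\mathbf u^*$, so Theorem 2 applies with $n=1$. Since $f(x)-f(0)=x^2/2-(a+2)x^4/8+O(x^6)$, we get $\chi=1-a/2$.

Up to an additive constant, $a=1$ is the square loss of a batch-normalized linear neuron with whitened inputs and unit scale.

**Table 1.** Horizon of AdaGradG for three losses.

| Loss | $\chi$ | Horizon |
|---|---|---|
| $a=1$ | $1/2$ | $(\log\frac1{\eta\lambda}+O(1))/(2\eta\lambda)$ |
| $a=2$ | $0$ | $\Theta((\eta\lambda)^{-5/4})$ |
| $a=3$ | $-1/2$ | $\infty$ |

## 4. SGD and AdaGradG can end at different losses

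The failure in Theorem 2 is relative to the excess loss, which is itself small. The neglected term can also decide the outcome of training.

**Theorem 3 (Different outcomes with small steps).** *For every $W_{\max}>0$, there is a radially invariant loss with values in $[0,1]$, Lipschitz on the hypersphere and analytic near a minimum $\mathbf u^*$ of value $0$, with the following property. For every initialization (H2) and all small enough $\delta$:*

- *both SGD and AdaGradG satisfy $W_k\le W_{\max}$ for all $k$;*
- *the loss of AdaGradG is $O(\delta)$ for all $k$;*
- *the loss of SGD equals $1$ from some step on.*

*Sketch of proof.* Take $n=1$, let $\phi$ be the angle to $\mathbf u^*$, and start from
$$L(\phi)=\tfrac12\sin^2\phi+\tfrac13\sin^6\phi.$$
Here $\chi=0$, so the neglected term competes with the sixth-order term of the loss. The coefficient $\frac13$ makes the oscillation grow for SGD and decay for AdaGradG. We then clip the loss at a small constant level and rescale it. SGD reaches the plateau, where the gradient vanishes, and AdaGradG never does. The complete proof is in Appendix D.

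## 5. Related work

**Normalization and adaptive methods.** Arora et al. [2] analyze how the radius tunes the learning rate. Li and Arora [3] replace weight decay by an exponential schedule. Roburin et al. [1] state the equivalence studied here. Their statement is explicitly at order 2, and our results do not contradict it. Tanaka and Kunin [4] obtain a correspondence with RMSProp in continuous time.

The closest later work is by Lyu, Li and Arora [5]. They treat gradient descent with weight decay and scalar RMSProp within one class of schedulers, and derive a sharpness-reduction flow on time scales of order $1/\delta$. The leading-order Hamiltonian oscillator used below is theirs, and also appears in [6]. Our results concern longer times and depend on the corrections to this oscillator that distinguish the schedulers. We know of no earlier sharp horizon for the equivalence.

**Oscillations at the edge of stability.** Repeated destabilization under normalization and weight decay is documented in [7] and studied further in [8]. Loh et al. [9] study period-two orbits and invariant circles of RMSProp. The quantity $2-\chi$ is proportional to the classical period-doubling coefficient, used for fixed-step gradient descent in [10, 11]. These works describe the dynamics of individual optimizers, whereas we measure the discrepancy between two of them.

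**Tools.** We use standard methods: normal forms [12], modified equations [13] and Melnikov integrals [14]. The monotonicity of the period in Lemma 6 is classical, and the Laplace-transform argument for it follows Rothe [15].

## 6. Conclusion

At the edge of stability, the equivalence between SGD and AdaGradG lasts for a time set by the derivatives of the loss up to order four. It is permanent on one open class of losses. On another, it lasts for order $\log(1/\eta\lambda)/(\eta\lambda)$ steps, and no expansion of finite order triples that time.

The analysis covers one group of parameters, full batches and no momentum. It leaves open the exact horizon when $\chi=2\ell$, and when $\chi=0$ with $\ell>2$.

## Appendix A. Reduction to a planar flow

We divide $\mathcal L$ by $\mu_1$ and multiply $h$ by $\mu_1$, so that $\mu_1=1$. Write $h=2e^\sigma$, $\mathbf u\propto\mathbf u^*+x$ and $N=1+\|x\|^2$. Since $\nabla\mathcal L(\mathbf u^*+x)=\nabla f-\langle x,\nabla f\rangle\mathbf u^*$, one step of (1) is the map $\Phi$ given by
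$$x'=\frac{x-hN\nabla f}{1+hN\langle x,\nabla f\rangle},\qquad \sigma'=\sigma+\delta-\psi(W),\qquad W=h^2N\big(\|\nabla f\|^2+\langle x,\nabla f\rangle^2\big).$$

The variables $\theta,s,p$ below have weight 1, and $\delta,y,m,q$ have weight 2. The symbol $O_j$ denotes a smooth function whose Taylor monomials all have weight at least $j$. We fix a truncation order $M\ge2\ell+2$. Constants may depend on $M$ unless stated otherwise.

### A.1. Reduced map

**Lemma 4 (Reduced map).** *For each scheme there are polynomial maps $\iota(\theta,s;\delta)=(\theta e_1,s)+\theta O_1$ and $F(\theta,s;\delta)$ such that $\Phi\circ\iota-\iota\circ F=\theta O_M$. With $y=4\theta^2$, the map $F$ reads $\log y'=\log y+P$, $s'=s+S$, where $P$ and $S$ are analytic in $(s,y,\delta)$ and*
$$P=4s-2s^2+(\chi-2)y+O_3,\qquad S=\delta-y-2sy+yO_2.$$
*Between the two schemes,*
$$\tilde\iota-\iota=O_{2\ell+2},\qquad\tilde P-P=O_{2\ell+1},\qquad\tilde S-S=\gamma y^\ell(1+2\ell s)+O_{2\ell+2}.$$

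*Proof.* **Construction.** We solve $\Phi\circ\iota=\iota\circ F$ weight by weight, starting from $\iota_1=(\theta e_1,s)$ and $F_1=(-\theta,s)$. Let $A=\mathrm{diag}(-1,1-2\mu_2,\dots,1-2\mu_n,1)$. At weight $j$, the expression
$$A\iota_j-\iota_j\circ F_1-\iota_1\circ F_j$$
must equal a polynomial determined by lower weights.

The operator $\iota_j\mapsto A\iota_j-\iota_j\circ F_1$ multiplies a monomial of degree $i$ in $\theta$ by the relevant entry of $A$ minus $(-1)^i$. By (H1), this factor vanishes only for odd $i$ in the first component and for even $i$ in the last. We assign these monomials to $F_j$ and all others to $\iota_j$. This determines both uniquely and gives the stated parity. Since $\Phi(0,\sigma)=(0,\sigma+\delta)$, induction shows that all terms of weight at least 2 are divisible by $\theta$, except the term $\delta$ in $F_2$.

**Low weights.** Weight 2 gives $F_2=(-2s\theta,\delta-4\theta^2)$. The $x_i$-component of $\iota_2$ is $-f_{11i}\theta^2/(2\mu_i)$, and its last component is zero. For weight 3, expand
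$$x'=x-h\nabla f-h\|x\|^2\nabla f-h\langle x,\nabla f\rangle(x-h\nabla f)+O(\|x\|^4).$$
The last two displayed terms cancel at cubic order when $x=\theta e_1$ and $h=2$. Collecting the odd terms gives
$$\theta'=-\theta\Big(1+2s+s^2+\Big(\tfrac13f_{1111}-\sum_if_{11i}^2/\mu_i\Big)\theta^2+O_3\Big),$$
which yields $P$. Moreover $\nabla f\circ\iota=\theta e_1+O_3$, so $W\circ\iota=y(1+2s)+O_4$, which yields $S$.

**Comparison.** By (2),
$$(\tilde\Phi-\Phi)\circ\iota=\big(0,\gamma y^\ell(1+2\ell s)\big)+O_{2\ell+2}.$$
Also $\partial_s\iota=(0,1)+O_2$. Hence $\iota$ and $F+(0,\gamma y^\ell(1+2\ell s))$ solve the equation for $\tilde\Phi$ through weight $2\ell+1$. Uniqueness concludes the proof. ∎

### A.2. Interpolating vector field

By the implicit function theorem, the solutions of $P=S=0$ form an analytic curve
$$y=m,\qquad s=s^*(m)=O(m),\qquad\delta=\delta(m)=m+O(m^2).$$
We use $m$ as the parameter and set
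$$p=s-s^*(m),\qquad b=\log(y/m),\qquad q=y-m,$$
so that $\partial_b=y\partial_y$. Consider the ideals $\mathcal I=(p,q)$ and $\mathcal J=(y,m)$, whose intersection is $(q,pm)$. In the new variables,
$$P=4p-2p^2+(\chi-2)q+O_3\in\mathcal I,\qquad S=-q-2py+O_4\in\mathcal I\cap\mathcal J.$$

Lemma 4 gives $\tilde s^*(m)-s^*(m)=O(m^{\ell+1})$ and $\tilde\delta(m)-\delta(m)=-\gamma m^\ell+O(m^{\ell+1})$. Thus, at equal $m$,
$$\tilde P-P=O_{2\ell+1},\qquad\tilde S-S=w+2\ell\gamma py^\ell+O_{2\ell+2},\qquad w:=\gamma(y^\ell-m^\ell).$$
At equal $\delta$, the two parameters satisfy $\tilde m/m=1+O(m^{\ell-1})$.

**Lemma 5 (Interpolating field).** *For each scheme there is a field $X=X^b\partial_b+X^p\partial_p$, polynomial in $(p,y,m)$, with*
$$X^b=4p-2p^2+\chi q+O_3\in\mathcal I,\qquad X^p=-q+O_4\in\mathcal I\cap\mathcal J. \tag{5}$$
*Its time-one map differs from $F$ by a term $O_{M+1}\in\mathcal I$ in $b$, and by a term $O_{M+2}\in\mathcal I\cap\mathcal J$ in $p$. At equal $m$, the difference $Y=\tilde X-X$ satisfies*
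$$Y^b=-2w+O_{2\ell+1},\qquad Y^p=w+O_{2\ell+2}. \tag{6}$$

*Proof.* Let $F^*$ denote composition with $F$. The operator $F^*-1$ raises weights and preserves $\mathcal I$ and $\mathcal J$. Hence $\log F^*=\sum_{j\ge1}X_j$ is a formal derivation, where $X_j$ raises weights by $j$. Its components lie in the stated ideals because $P$ and $S$ do. Take $X=\sum_{j\le M}X_j$.

We have $X_1=4p\partial_b-q\partial_p$, so $\frac12X_1^2b=-2q$ and $\frac12X_1^2p=-2py$. Subtracting these from $P$ and $S$ gives (5).

The lowest term of $Y$ is $Y_{2\ell-1}=w\partial_p$. The next term of $\tilde F^*-F^*$ is
$$Y_{2\ell}+\tfrac12(X_1Y_{2\ell-1}+Y_{2\ell-1}X_1).$$
The second summand sends $b$ to $2w$ and $p$ to $2\ell\gamma py^\ell$. This gives (6). ∎

## Appendix B. Estimates over one turn

### B.1. Polar coordinates

Define
$$\zeta=\operatorname{sign}(b)\sqrt{m(e^b-1-b)}=R\cos\vartheta,\qquad\sqrt2\,p=-R\sin\vartheta,$$
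$$\nu=q/\zeta,\qquad\rho=\log(R/\sqrt m),\qquad\varepsilon=R+\sqrt m.$$
We work where $\varepsilon$ is below a small constant. Note that $d\zeta/db=\nu/2$, and that $b$ depends only on $(\rho,\vartheta)$.

We have $\nu=\sqrt m\,\nu_1(z)$ with $z=\zeta/\sqrt m$, where $\nu_1$ is positive and analytic on $\mathbb R$. It satisfies $\nu_1\sim z$ at $+\infty$ and $\nu_1\sim1/|z|$ at $-\infty$. In particular,
$$\nu\le C\varepsilon,\qquad y+m\le C\nu\varepsilon. \tag{7}$$

With $V=e^b-1-b$, we have $z\partial_z=(2V/V')\partial_b$ and
$$z\partial_z\log\nu_1=2VV''/V'^2-1.$$
This tends to $\pm1$ as $b\to\pm\infty$, with derivatives that decay exponentially in $|b|$. Hence $(z\partial_z)^j\log\nu_1$ is bounded for each $j\ge1$.

Write $\varphi=\hat O(Z)$ if $\varphi$ and each of its derivatives in $(\rho,\log m)$, at fixed $\vartheta$, are $O(Z)$. We have shown that
$$p,\zeta=\hat O(R),\qquad\nu^{\pm1}=\hat O(\nu^{\pm1}),\qquad q=\hat O(\nu R),\qquad y,m=\hat O(\nu\varepsilon).$$
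A term $O_j\in\mathcal I$ is therefore $\hat O(R\varepsilon^{j-1})$, and a term $O_j\in\mathcal I\cap\mathcal J$ is $\hat O(\nu R\varepsilon^{j-2})$. The divergence in $(b,p)$ lies in $\mathcal J$. From (5),
$$\dot\vartheta=\sqrt2\,\nu\,(1+\hat O(\varepsilon)),\qquad \frac{dR^2}{dt}=q(\chi q-2p^2)+\hat O(\nu R^2\varepsilon^2),\qquad\operatorname{div}X=\chi y+O(\nu\varepsilon^2). \tag{8}$$
In particular, $d\rho/d\vartheta=\hat O(\varepsilon)$, uniformly in $R/\sqrt m$.

### B.2. Return map

A *turn* goes from the section $\vartheta=-\pi$ to $\vartheta=\pi$. It sends $\rho$ to $\rho+g$ in time $T$. Let $\mathcal A$ be the area in $(b,p)$ enclosed by the curve of constant $R$. The symbol $\oint\cdot\,dt$ denotes integration over this curve with $dt=d\vartheta/(\sqrt2\nu)$. This is the time of the flow of $X_1$, whose Hamiltonian is $R^2$. Put
$$T_0=\oint dt=\frac{d\mathcal A}{dR^2},\qquad g_0=\frac{m\mathcal A}{2R^2}.$$

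**Lemma 6 (Return map).** *We have*
$$g=\chi g_0+\hat O(\varepsilon^2),\qquad T=T_0(1+\hat O(\varepsilon)).$$
*Moreover $T_0\asymp\varepsilon/m$ and $g_0\asymp\varepsilon$, with the upper bounds holding in the $\hat O$ sense, and $\partial_\rho g_0=O(R)$ and $\partial_\rho T_0>0$. As $\rho\to\infty$,*
$$T_0\sim\partial_\rho T_0\sim\sqrt2R/m,\qquad g_0\sim\partial_\rho g_0\sim\sqrt2R/3.$$

*Proof.* Integrate (8) in $\vartheta$. Since $\rho$ moves by $\hat O(\varepsilon)$, freezing it in the integrands produces the stated errors. On the curve of constant $R$ we have $q\,dt=-dp$, so $\oint qp^2dt=0$. Green's formula gives
$$\oint q^2dt=\iint y\,db\,dp=m\mathcal A,$$
because $y-m=\partial_bR^2$ integrates to zero over the enclosed region. This proves the first display.

The size and asymptotics of $T_0$ and $\partial_\rho T_0$ follow from those of $\nu_1$ by dominated convergence. Integration gives those of $\mathcal A$ and $g_0$. The claims on $\partial_\rho g_0$ follow from the identity $\partial_\rho g_0=mT_0-2g_0$, together with $mT_0=\pi\sqrt m+O(R)$ for $R\le\sqrt m$.

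For monotonicity, scale to $m=1$ and put $E=R^2$. Then
$$\int_0^\infty e^{-\alpha E}T_0\,dE=\iint e^{-\alpha(2p^2+V(b))}db\,dp=\sqrt{\frac\pi{2\alpha}}\,e^\alpha\alpha^{-\alpha}\Gamma(\alpha).$$
By Binet's formula for $\log\Gamma$, this equals $\frac\pi\alpha\exp\int_0^\infty e^{-\alpha t}\varphi(t)\,dt$, where
$$\varphi(t)=\frac1t\Big(\frac12-\frac1t+\frac1{e^t-1}\Big)>0.$$
Inverting the Laplace transform gives $dT_0/dE=\pi\sum_{i\ge1}\varphi^{*i}(E)/i!>0$, where $*$ denotes convolution. ∎

### B.3. Comparison of the two flows

Let $B=\int_0^bw\,db$ and
$$\mathcal M=\frac1{2R^2}\oint(\chi yB-2qw)\,dt.$$
Since $w/q=O((y+m)^{\ell-1})$ and $q\,db=d\zeta^2$, both $B$ and $\partial_\rho B$ are $O(R^2(y+m)^{\ell-1})$. By (7), $\mathcal M=O(\varepsilon^{2\ell-1})$.

As $\rho\to\infty$, the bounded function $(\chi yB-2qw)/(\nu R^{2\ell+1})$ tends to $\gamma(\chi/\ell-2)\max(\cos\vartheta,0)^{2\ell+1}$. Therefore
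$$\mathcal M/R^{2\ell-1}\longrightarrow c_\ell\,\gamma\,(\chi-2\ell),\qquad c_\ell>0. \tag{9}$$

**Lemma 7 (Discrepancy over one turn).** *Start the two flows, with parameters $m$ and $\tilde m$, on the section at the same $\rho$. At equal angles during the turn, their values of $\rho$ differ by $O(\varepsilon^{2\ell-2})$, and their elapsed times differ by $O(\varepsilon^{2\ell-3}+\varepsilon^{2\ell}/m)$. Moreover,*
$$\tilde g-g=\mathcal M+O(\varepsilon^{2\ell}+|\chi|\varepsilon m^{\ell-1}).$$

*Proof.* By the $\hat O$ bounds above, changing $\log m$ by $O(m^{\ell-1})$ has effects within the stated errors. We may thus take $\tilde m=m$. The fields $X^\alpha=X+\alpha Y$, for $\alpha\in[0,1]$, all satisfy (5). We bound derivatives in $\alpha$ and then integrate over $\alpha$.

**Variation of the amplitude.** Write $U\wedge Z=U^bZ^p-U^pZ^b$, and let $Z(t)$ be the $\alpha$-derivative of the orbit. The variational equation gives
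$$\frac d{dt}(X^\alpha\wedge Z)=(\operatorname{div}X^\alpha)\,X^\alpha\wedge Z+X^\alpha\wedge Y.$$
By (5) and (6),
$$X^\alpha\wedge Y=\dot B-2qw+O(\nu R^2\varepsilon^{2\ell}).$$
Derivatives at fixed time and at fixed angle differ by a multiple of $X^\alpha$. Also $X^\alpha\wedge\partial_\rho=2R^2(1+O(\varepsilon))$. Let $J(t)=\exp\int_t^{t_1}\operatorname{div}X^\alpha$, which is $1+O(|\chi|\varepsilon+\varepsilon^2)$. Integrating by parts, we obtain at the angle reached at time $t_1$:
$$2R^2(1+O(\varepsilon))\,\partial_\alpha\rho=B(t_1)-J(0)B(0)+\int_0^{t_1}(\chi yB-2qw)\,dt+O(R^2\varepsilon^{2\ell}). \tag{10}$$
Hence $\partial_\alpha\rho=O((y+m)^{\ell-1}+\varepsilon^{2\ell-1})$, which proves the first claim.

**Variation of the time.** The relative derivative of $\dot\vartheta$ in $\alpha$ obeys the same bound. Multiply it by $1/\nu$, integrate over $\vartheta$ and use (7). This proves the second claim.

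**Full turn.** On the section $y\le m$, and $g=O(|\chi|\varepsilon+\varepsilon^2)$. For a full turn, the boundary terms in (10) therefore sum to $O(R^2m^{\ell-1}(|\chi|\varepsilon+\varepsilon^2))$. Freezing $\rho$ in the integral costs $O(R^2\varepsilon^{2\ell})$. This proves the last claim. ∎

### B.4. From the flows to the schemes

**Lemma 8 (Tracking).** *Fix $Q>0$. Let $K=Q\delta^{-1}\log(1/\delta)$ if $\chi\ne0$, and $K=Q\delta^{-5/4}$ if $\chi=0$. For $M$ large enough there is $k_0=O(\log(1/\delta))$ such that the following hold.*

1. *For $k\le k_0$, $G_k=O(\sqrt\delta)$. At step $k_0$, the coordinates $(\rho,\vartheta)$ of the two schemes differ by $O(\delta^{\ell-1})$, and $e^{2\rho}\to E_0$.*
2. *For the next $K$ steps, each scheme stays within $\delta^{10}$ of its flow in $(b,p)$, as long as the flow has $R\le\delta^{1/(2\ell)}$. If $\chi<0$, this can be repeated on consecutive windows of length $K$, restarting the flow each time.*
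3. *On these windows, $G_k=|\tilde b_k-b_k|+O(\varepsilon+\tilde\varepsilon)$ and $W_k=O(\varepsilon^2)$.*

*Proof.* **Stable directions.** Write the state uniquely as $\iota(\theta,s)+\xi$, with $\xi$ in the span of $e_2,\dots,e_n$. This defines the planar coordinates of a scheme. While $\|\xi\|=O(|\theta|)$, Lemma 4 gives, for some $c_*<1$,
$$(\theta',s')=F(\theta,s)+O(\varepsilon\|\xi\|+|\theta|\varepsilon^M),\qquad\|\xi'\|\le c_*\|\xi\|+O(|\theta|\varepsilon^M).$$
Since $|\theta'/\theta|=1+O(\varepsilon)$, the ratio $\|\xi\|/|\theta|$ contracts geometrically. After $k_0=O(\log(1/\delta))$ steps it is $O(\delta^{M/(2\ell)})$, and it remains so while $R\le2\delta^{1/(2\ell)}$.

Each later step thus differs from the time-one map by $O(\delta^{M/(2\ell)})$ in $(b,p)$. The excess loss is $\frac18me^b(1+O(\varepsilon))$, which gives item 3.

**First steps.** During the first $k_0$ steps, $b$ and $p/\sqrt m$ move by $O(k_0\sqrt\delta)$. The two step maps differ by $O(\delta^\ell)$ and have Lipschitz constant $1+O(\sqrt\delta)$, so the states differ by $O(k_0\delta^\ell)$. Together with Lemma 4 and $\tilde m/m=1+O(\delta^{\ell-1})$, this gives item 1.

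**Amplification of errors.** By Lemma 6,
$$|g|+|\partial_\rho g|\le C_0|\chi|\varepsilon+O(\varepsilon^2),\qquad\varepsilon\le C_0mT,$$
with $C_0$ independent of $M$. If $\chi\ne0$, summing the first bound over the turns of a window gives at most $C_1\log(1/\delta)$, with $C_1$ independent of $M$. If $\chi=0$, there are $O(\delta^{-3/4})$ turns with $\varepsilon\asymp\sqrt\delta$, and the sum is $O(\delta^{1/4})$.

The ratio of amplitudes at two angles, and the derivative of one value of $\rho$ with respect to the other, are therefore bounded by a fixed power of $1/\delta$. Since $\nu^{\pm1}\le1/\delta$, the same holds for the derivatives of the passage times. The derivative of the time-$t$ flow in $(b,p)$ is thus at most $\delta^{-C_2}$ for $t\le K$, with $C_2$ independent of $M$.

The one-step errors add up to $O(K\delta^{-C_2+M/(2\ell)})$, which is below $\delta^{10}$ for large $M$. By induction on the step, this also keeps the intermediate orbits in the region where the bounds apply. This proves item 2. ∎

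## Appendix C. Proof of Theorem 2

By Lemma 8, it suffices to compare the two flows. Follow both back to a preceding crossing of the section, using nearby lifts of their angles. Let $(\rho_j,t_j)$ and $(\tilde\rho_j,\tilde t_j)$ be the successive crossings, and put
$$a_j=\tilde\rho_j-\rho_j,\qquad\tau_j=\tilde t_j-t_j.$$
Then $a_0=O(m^{\ell-1})$, $\tau_0=O(m^{\ell-3/2})$ and $t_0=O(m^{-1/2})$.

As long as $|a_j|\le\varepsilon_j$, Lemmas 6 and 7 give, with coefficients evaluated at $\rho_j$,
$$a_{j+1}=\big(1+\chi\partial_\rho g_0+O(\varepsilon^2)\big)a_j+\mathcal M+O(\varepsilon^{2\ell}+|\chi|\varepsilon m^{\ell-1}), \tag{11}$$
$$\tau_{j+1}=\tau_j+\big(\partial_\rho T_0+O(\varepsilon^2/m)\big)a_j+O(\varepsilon^{2\ell-3}+\varepsilon^{2\ell}/m). \tag{12}$$
In each case below, the bound obtained on $a_j$ verifies this condition by induction.

Now compare the flows at equal angles, using $\partial_\rho b=2\zeta/\nu=O(R\varepsilon/m)$ and $\dot b=O(R)$. For $t\in[t_j,t_{j+1}]$,
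$$b(t)=\tilde b(t+\tau_j)+O\Big(\frac{R\varepsilon}m\big(|a_j|+\varepsilon^{2\ell-2}\big)\Big). \tag{13}$$

**Case (a): $\chi<0$.** Here $\varepsilon\asymp\sqrt m$ and $R_j\le C\sqrt m\,e^{-cj\sqrt m}$. The first window contains $O(m^{-1/2}\log(1/\delta))$ turns. Since $\partial_\rho g_0=O(R)$, products of the multipliers in (11) are bounded. Hence
$$a_j=O\big(m(1+j\sqrt m)\big),\qquad\tau_j=O\big((1+j\sqrt m)^2\big).$$
By (13),
$$|\tilde b-b|=O\big(R_j(1+j\sqrt m)^2\big)=O(\sqrt\delta).$$

Choose $Q$ so that each flow contracts $R$ by a factor $\delta^2$ over a window. Within a window, $R$ never grows by more than a constant factor. Repeating Lemma 8 shows that both schemes keep $R=O(\delta^2)$ after the first window. Then $b,\tilde b=O(\delta^{3/2})$, which proves (a).

**Case (b): $\chi=0$ and $\ell=2$.** By scaling, $T_0=m^{-1/2}T_1(\rho)$ with $T_1'>0$, and
$$\mathcal M=-\frac\gamma{R^2}\oint(y+m)q^2dt=m^{3/2}\mathcal M_1(\rho),\qquad\mathcal M_1\ne0.$$
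For $j=O(m^{-3/4})$, we have $\rho_j=\frac12\log E_0+o(1)$, and products of the multipliers in (11) are $1+o(1)$. Evaluate $T_1$, $T_1'$ and $\mathcal M_1$ at $\frac12\log E_0$. Then (11) and (12) give
$$a_j=(1+o(1))\,m^{3/2}\mathcal M_1\,j+O(m),\qquad\frac{\tau_j}{T_0}=\frac{T_1'\mathcal M_1}{2T_1}\,(m^{3/4}j)^2+o(1).$$

Over a bounded number of turns, $\tilde b$ is within $o(1)$ of the periodic solution of $X_1$ with $R^2=mE_0$, whose range has length $\Lambda$. The error in (13) is $o(1)$. The gap therefore stays below $\kappa$ while $m^{3/4}j$ is below a small constant.

At a larger constant value of $m^{3/4}j$, the lag aligns a maximum of one solution with a minimum of the other, up to $o(1)$ periods. The gap is then $\Lambda-o(1)>\kappa$. Restricting to integer times changes $b$ by $O(\sqrt m)$. Each turn lasts $\asymp m^{-1/2}$ steps, so $K_\kappa\asymp\delta^{-5/4}$.

**Case (c): growth of the amplitude.** Now $\varepsilon\asymp R$ and $\rho_{j+1}-\rho_j\asymp R_j$. Consequently,
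$$\sum_{i\le j}R_i^\alpha=O(R_j^{\alpha-1})\quad\text{for every }\alpha>1. \tag{14}$$
The turns with $R_i\in[R_j/2,R_j)$ give a matching lower bound once $R_j\ge2R_0$.

By Lemma 6, $\log\mathcal A$ increases by $\chi mT+O(R^2)$ in one turn. Since $\mathcal A\asymp R^3/m$ and $m=\delta+O(\delta^2)$, we obtain within the window
$$R_j^3\asymp\delta^{3/2}e^{\chi\delta t_j}. \tag{15}$$
We take $Q=2/\chi$, so that Lemma 8 applies until $R$ reaches order $\delta^{1/(2\ell)}$.

**Case (c): upper bound on the gap.** Since $\partial_\rho g_0/g_0\to1$, the multiplier in (11) lies between $1$ and $(R_{j+1}/R_j)^{3/2}$ once $\rho_j$ exceeds a constant. The earlier multipliers have bounded products. The product from turn $i$ to turn $j$ is therefore $O((R_j/R_i)^{3/2})$.

As $2\ell-2>3/2$, equations (11), (12) and (14) give
$$a_j=O(R_j^{2\ell-2}),\qquad\tau_j=O(R_j^{2\ell-2}/m).$$
The lag is much shorter than a turn. Hence (13) gives $|\tilde b-b|=O(R_j^{2\ell-1}/m)$ during turn $j$.

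**Case (c): lower bound on the gap.** Suppose that $\chi\ne2\ell$. By (9), once $\rho_j$ exceeds a constant, the additive term in (11) has a fixed sign and size $\asymp R_j^{2\ell-1}$. The earlier turns and $a_0$ contribute $O(R_j^{3/2}m^{\ell-7/4})$ to $a_j$, which is negligible against $R_j^{2\ell-2}$ as $\rho_j\to\infty$. So, beyond a larger constant, $a_j$ has a fixed sign and $|a_j|\asymp R_j^{2\ell-2}$.

The main increment in (12) then has a fixed sign and size $\asymp R_j^{2\ell-1}/m$. The relative error is $O(m/R_j^2+R_j)$. Summing gives $|\tau_j|\asymp R_j^{2\ell-2}/m$ once $\rho_j$ is large enough.

Choose an integer time $t$ in turn $j$ at which the angle is close to $-3\pi/4$. There $\nu\asymp m/R_j$, so the angle moves by $O(R_j^{2\ell-3})=o(1)$ during the lag. Meanwhile the derivative of $\tilde b$ has a fixed sign and size $\asymp R_j$. The error in (13) is $O(R_j^{2\ell}/m)$, hence
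$$|\tilde b(t)-b(t)|\ge cR_j^{2\ell-1}/m.$$

**Case (c): conclusion.** The gap first exceeds $\kappa$ in a turn with $R_j\asymp\delta^{1/(2\ell-1)}$. A turn lasts $o(1/\delta)$ steps, so (15) gives (4). The upper bound on the gap did not use $\chi\ne2\ell$, which gives the remaining claim in (c). In all cases, the bounds on $W_k$ follow from Lemma 8. ∎

## Appendix D. Proof of Theorem 3

Take $n=1$ and $L=\frac12\sin^2\phi+\frac13\sin^6\phi$, with $x=\tan\phi$. The loss is even, so Appendices A and B apply with $\iota$ the identity and $F=\Phi$ exactly. We take $M=6$.

**Jacobian of one step.** Write $L'=k(\phi)\sin\phi\cos\phi$ with $k=1+2\sin^4\phi$. A step is
$$\phi'=\phi-\arctan(hL'),\qquad\sigma'=\sigma+\delta-\psi(W).$$
Its Jacobian determinant in $(\phi,\sigma)$ is $1-hL''/(1+W)-2W\psi'(W)$. Also
$$\frac{db}{d\phi}=\frac4{\sin2\phi},\qquad\frac{\sin2\phi'}{\sin2\phi}=\frac{1-W-hk\cos2\phi}{1+W}.$$
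The determinant in $(b,p)$ is therefore
$$1+\frac{8h\sin^4\phi\cos^2\phi+2W\big((1+W)\psi'(W)-1\big)}{hk\cos2\phi-1+W}.$$
The denominator is $1+O_1$, and the first term of the numerator is $y^2(1+O_1)$. The second term is $0$ for SGD and $-2W^2/(1+2W)=-2y^2(1+O_1)$ for AdaGradG. Hence
$$\log\det DF=\pm y^2(1+O_1),$$
with the upper sign for SGD and the lower sign for AdaGradG.

**Drift of the flows.** For the untruncated formal field, Liouville's formula reads
$$\log\det DF=\int_0^1e^{tX}(\operatorname{div}X)\,dt.$$
The field raises weights and preserves the ideal $(y^2)$. Inverting this relation and truncating gives $\operatorname{div}X=\pm y^2(1+O(\varepsilon))$.

Apply the divergence theorem to the region bounded by one turn and a segment of the section. The outward flux is $2R^2g\,(1+O(\varepsilon))$. The region contains the set where $R/4\le\zeta\le R/3$ and $|p|\le R/3$. On this set $y\asymp\varepsilon^2$ and $db/d\zeta\asymp1/\varepsilon$, so $\iint y^2\,db\,dp\ge cR^2\varepsilon^3$. Thus
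$$\pm g\ge c\,\varepsilon^3\qquad\text{whenever }\varepsilon\le\varepsilon_0,$$
where $\varepsilon_0>0$ does not depend on $\delta$.

**Drift of the schemes.** The derivative $\partial_b\log\nu$ is bounded, so $\nu$ changes by a bounded factor during a step. By Lemma 5 and Section B.1, a step differs from the time-one map by $O(\nu\varepsilon^M)$ in $(\rho,\vartheta)$, while $\vartheta$ advances by $\asymp\nu$.

For each state, let $\rho^\flat$ be the value of $\rho$ at which its flow orbit last crossed the section. As a function of $\rho$ and the lifted angle, $\rho^\flat$ is uniformly Lipschitz over a turn, and it is constant along the flow. The step errors therefore change it by $O(\varepsilon^M)$ in total over a turn. From one turn to the next,
$$\rho^\flat\mapsto\rho^\flat+g+O(\varepsilon^M).$$
After decreasing $\varepsilon_0$, the increment is at least $c\varepsilon^3/2$ for SGD and at most $-c\varepsilon^3/2$ for AdaGradG. Each turn takes finitely many steps, and $\varepsilon\ge\sqrt m$.

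By (H2), $R\asymp\sqrt\delta$ initially. For AdaGradG, $R$ stays $O(\sqrt\delta)$ and tends to zero, so its loss is always $O(\delta)$. For SGD, $R$ grows until it reaches $\varepsilon_0/4$. During the following turn, some step has $\cos\vartheta\ge\frac12$, and there $y\ge\zeta^2\ge c\varepsilon_0^2$. The loss of SGD thus exceeds a constant $c_0>0$, independent of $\delta$, and $h\le3$ up to that step.

**Clipping.** For $0<c_1<c_0$, let $\mathcal L=\min(L,c_1)/c_1$, with gradient zero where $L\ge c_1$. The factor $1/c_1$ is absorbed by $h_0$ in (H2), so trajectories are unchanged until they reach the plateau.

For small $\delta$, AdaGradG never reaches the plateau. SGD does, and its direction is constant from then on, with loss $1$. Before the plateau, $W\le9L'^2\le CL\le Cc_1$, and on it $W=0$. Taking $c_1\le W_{\max}/C$ completes the proof. ∎
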